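\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Incentivized Exploration of Non-Stationary Bandits\\ with Vanishing Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal wants myopic Bayesian agents, who do not see the history, to explore $K$ arms whose rewards change over $T$ rounds. Agents can be paid, but payment biases their feedback. We show that almost no payment is needed. For every prior on reward sequences and every $\delta\in(0,1]$, there is an exactly incentive-compatible mechanism with total expected compensation at most $\delta$ and Bayesian regret $O(1+\sqrt{KTH\log(T/\delta)})$ against a given hindsight benchmark of entropy $H$. Compensation $1/\mathrm{poly}(T)$ therefore gives the optimal regret, up to logarithms, in both abruptly-changing and continuously-changing environments, whereas zero compensation can force linear regret. Lower bounds show that the dependence on $\delta$ is tight in both environments, and there the mechanism can be computed in polynomial time from samples of the prior. At the cost of another factor $\sqrt{\log(T/\delta)}$, the regret bound extends to agents with private preferences and signals, and to linear rewards.
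\end{abstract}

\section{Introduction}\label{sec:intro}

In the multi-armed bandit (MAB) problem, a decision maker repeatedly chooses one of $K$ arms and sees the reward of that arm only. Performance is measured by regret, the reward lost relative to a benchmark chosen in hindsight. Small regret requires exploration: arms that look inferior have to be tried from time to time.

On a recommendation platform, the party that benefits from exploration does not pull the arms. The platform (the principal) can suggest a restaurant, but each customer (an agent) decides where to eat and cares only about her own meal. The principal has two ways to influence her. He can pay her \cite{frazier,wang}, although paid customers tend to leave inflated reviews, an effect called reward drift \cite{liu}. He can also use the fact that he has read the earlier reviews and she has not \cite{kremer,mansour}.

Both tools are best understood when rewards are stationary. In that case, for independent arms, Thompson sampling is incentive compatible after a prior-dependent warm start \cite{ss}, so payments can stop after a while. In a changing environment old data expire, and no warm start lasts. Chakraborty and Chen \cite{cc} asked whether exploration can still be incentivized in the presence of both non-stationarity and drift. For agents who follow empirical averages, they state regret bounds $\tilde O(T^{1/2})$ under abrupt changes and $\tilde O(T^{2/3})$ under continuous changes, with compensation between $\tilde O(T^{1/4})$ and $\tilde O(T^{2/3})$. Their principal relies on payments alone. We allow him both tools and ask: \textit{How much compensation does near-optimal regret really require in a changing environment?}

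\medskip\noindent\textbf{Contributions.}
We use the standard agents of \cite{kremer,mansour}, who know the prior, the mechanism and their own round, but not the history. Fix a budget $\delta\in(0,1]$ for the \emph{total} expected compensation, and put
\begin{equation}\label{eq:L}
L=\lceil\log_2(8T/\delta)\rceil .
\end{equation}
For every prior on reward sequences and every benchmark of entropy $H$, we obtain an exactly incentive-compatible mechanism with regret at most $33\sqrt{KTHL}+\delta$ (Theorem~\ref{thm:public}). There is no assumption of independence, slow change or explorability, and no constant depends on the prior. The drift is arbitrary. With probability at least $1-\delta/T$, nobody is ever offered a payment.

Lower bounds show that the dependence on $\delta$ is optimal in both environments of \cite{cc} (Theorems~\ref{thm:ac} and~\ref{thm:cc}). For continuous changes and a fixed number of arms, this determines the optimal regret up to a constant factor, jointly in the horizon, the variation and the budget. In both environments, polynomially many samples and operations suffice (Theorem~\ref{thm:eff}). When agents hold private information that they may misreport, and mean rewards lie in a known $d$-dimensional space, the regret is at most $12L\sqrt{dTH}+\delta$, whatever the number of types (Theorem~\ref{thm:private}). Table~\ref{tab} summarizes the bounds.

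\begin{table}[h]
\centering
\caption{Order of the regret with total compensation at most $\delta$. AC: abrupt changes with $S$ segments. CC: continuous changes with variation $V\ge\sqrt{KL\log(K)/T}$. All rates are capped at $T$.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Environment & Theorem & Upper bound & Lower bound\\
\midrule
Arbitrary, private types & \ref{thm:private} & $L\sqrt{dTH}+\delta$ & \\
Arbitrary, public types & \ref{thm:public} & $\sqrt{KTHL}+\delta$ & \\
AC & \ref{thm:ac}, \ref{thm:eff} & $\sqrt{KSTL\log(eKT/S)}$ & $\sqrt{KSTL}$\\
CC & \ref{thm:cc}, \ref{thm:eff} & $(KVL\log K)^{1/3}T^{2/3}$ & $(KVL)^{1/3}T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

The proof reduces incentivized exploration to adversarial bandits. The Lagrange multipliers of the incentive constraints define a Markov generator. We split its resolvent into $L$ time scales and show that each scale is a bandit problem of bounded variance, however large the multipliers are. A trace inequality for Markov chains then shows that, with public types, the variances of all scales together are $O(K)$.

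\medskip\noindent\textbf{Related Work.}
Exploration through payments is studied in \cite{frazier,wang,liu,cc,lip}. The agents there see the history or its averages, so those compensation bounds concern a different model from ours (see Remark~\ref{rem:model}). Exploration through recommendations is surveyed in \cite{survey}. The guarantees of \cite{kremer,mansour,ss,sellke,kalvit} are for stationary rewards and depend on the prior. Private types in stationary environments appear in \cite{imsw,kalvit,hu}, and \cite{ccs} shows that private external information can force linear regret when there are no payments.

The closest work on recommendations in changing environments is that of Ramalingam, Bastani and Roth \cite{rbr}. They need neither payments nor knowledge of the prior. In exchange, they obtain an approximate equilibrium, and they assume that agents are uncertain of their round, that rewards move slowly, and that every arm has a chance of being best by a margin. We need none of these assumptions, but we do use the prior. Without incentives, the rates $\tilde\Theta(\sqrt{KST})$ and $\tilde\Theta((KV)^{1/3}T^{2/3})$ are classical \cite{acfs,gm,besbes}; see \cite{zhang} for adaptation to an unknown number of switches.

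We borrow several ideas. Geometric growth of a small exploration probability is used in \cite{kremer,ss}. Reading the multipliers of obedience constraints as a Markov chain comes from the theory of correlated equilibrium \cite{hs,myerson}. Exponential weights with an optimistic bonus comes from \cite{acfs}, least-squares reward estimates from \cite{dhk}, and regret bounds in terms of entropy from \cite{rvr,minrusso}. Computing a mechanism by no-regret learning on a Lagrangian is also a known method \cite{bzhang}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} gives the construction and the theorems, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian MAB Problem}
There are $K\ge2$ arms, $T\ge2$ rounds and a finite set $\Theta$ of types. An environment $\omega$ is drawn from an arbitrary prior $\mathcal D$. It specifies, possibly among other things, a type $\theta_t\in\Theta$ and a mean reward vector $\mu_t\in[0,1]^K$ for every round $t$. Pulling arm $a_t$ gives a reward $X_t\in[0,1]$ whose conditional mean, given $\omega$ and everything before it, is $\mu_t(a_t)$. We suppose that $\mu_t$ lies in a known subspace $F_t\subseteq\mathbb R^K$ of dimension at most $d$, where $1\le d\le K$. This is no restriction when $d=K$, and smaller $d$ covers linear bandits.

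A \emph{policy} is a map $\Theta\to[K]$. A \emph{benchmark} is a sequence of policies $\pi^*=(\pi_1^*,\dots,\pi_T^*)$ chosen as a function of the entire environment $\omega$. We write $H$ for its Shannon entropy; logarithms are natural unless marked. The regret is
\[
R_T=U^*-U,\qquad U^*=\E\sum_{t=1}^T\mu_t(\pi_t^*(\theta_t)),\qquad U=\E\sum_{t=1}^T\mu_t(a_t).
\]
For example, $\pi^*$ may be the best sequence in hindsight that uses policies from a class $\Pi$ and has at most $S\le T$ constant segments. Counting such sequences gives
\begin{equation}\label{eq:count}
H\le S\log(e|\Pi|T/S).
\end{equation}

\subsection{Non-stationary MAB Problem}
The \emph{dynamic regret} is $\E\sum_t(\max_a\mu_t(a)-\mu_t(a_t))$. We study it for the two kinds of change considered in \cite{cc}.

\paragraph{Abruptly Changing Environment} Almost surely, some sequence of optimal arms has at most $S$ constant segments. This holds in particular if $\mu_t$ has at most $S-1$ breakpoints.

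\paragraph{Continuously Changing Environment} Almost surely, $\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty\le V$.

\subsection{Incentivized Exploration}
The principal knows $\mathcal D$ and commits to a randomized mechanism. Agent $t$ knows $\mathcal D$, the mechanism, $t$ and $\theta_t$. She sees neither the history nor the principal's random choices. Her type may be correlated with $\omega$ in any way, so it can encode both tastes and signals about the rewards. She reports a type, receives a recommended arm, and pulls an arm $a_t$ of her choice. She then receives a compensation $\chi_t\ge0$ and the reward $X_t$. We call types \emph{private} if she may misreport, and \emph{public} if she cannot. The case $|\Theta|=1$ is the usual model \emph{without types}.

The principal observes $a_t$ and the drifted feedback $X_t+f_t(\chi_t)$. Of the conditions on the drift in \cite{liu,cc}, we keep one.

\begin{assumption}\label{as}
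The functions $f_t$ are unknown and may depend on $\omega$ and the history, but $f_t(0)=0$.
\end{assumption}

\begin{definition}
A mechanism is \emph{incentive compatible (IC)} if, for every $t$, when all earlier agents report truthfully and follow their recommendations, doing the same maximizes $\E[X_t+\chi_t\mid\theta_t]$ for agent $t$. Its compensation is $C_T=\E\sum_t\chi_t$.
\end{definition}

\section{Incentivized Exploration in Non-Stationary Bandits}\label{sec:main}

\subsection{Incentivized Exploration in an Arbitrary Environment}
Before hearing the report in round $t$, our principal chooses between two kinds of round.
\begin{itemize}
\item In an \emph{ordinary} round, he secretly picks a policy $\sigma_t$, applies it to the report, recommends the resulting arm and pays nothing.
\item In a \emph{subsidized} round, he picks an arm and recommends it whatever the report. If the agent pulls it, he pays $2$ with probability $1/2$.
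\end{itemize}
He then records a bit $Y_t$. If $\chi_t>0$, he sets $Y_t=0$. Otherwise $Y_t$ is a Bernoulli variable whose parameter is the feedback. By Assumption~\ref{as}, for an obedient agent $Y_t$ has conditional mean $\mu_t(a_t)$ in an ordinary round and $\mu_t(a_t)/2$ in a subsidized one. The drift plays no further role.

A \emph{plan} is a deterministic way of making these choices from the past reports and bits. There are finitely many plans. Let $\mathcal P$ be the polytope of mixtures of plans that give weight at most $\delta/T$ to plans that ever subsidize. For $\theta,\theta'\in\Theta$ and $\psi:[K]\to[K]$, define the \emph{margin}
\begin{equation}\label{eq:margin}
M_{t,\theta,\theta',\psi}=\E\Big[\one\{t\text{ is ordinary},\ \theta_t=\theta\}\big(\mu_t(\sigma_t(\theta))-\mu_t(\psi(\sigma_t(\theta')))\big)\Big],
\end{equation}
computed under truthful and obedient play. It is what type $\theta$ loses in ordinary rounds by reporting $\theta'$ and applying $\psi$ to the recommendation. With public types we keep only the margins with $\theta'=\theta$. Our mechanism is a solution of the linear program
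\begin{equation}\label{eq:lp}
\text{maximize } U \text{ over } \mathcal P \text{ subject to } M\ge0 .
\end{equation}

To bound its value, we fix multipliers $\lambda\ge0$ and build a mixture for which $U+\ip{\lambda}{M}$ is close to $U^*$. A \emph{rule} is a map $p$ from $\Theta$ to distributions on $[K]$, viewed as a vector in $\mathbb R^{\Theta\times[K]}$. Policies are special rules. Write $\psi_\#y$ for the image of a signed measure $y$ under $\psi$, and define the linear operators
\begin{equation}\label{eq:Q}
(Q_tp)(\theta)=\sum_{\theta',\psi}\lambda_{t,\theta,\theta',\psi}\big(\psi_\#p(\theta')-p(\theta)\big),\qquad P_{t,s}=(I-sQ_t)^{-1}.
\end{equation}
If $\sigma_t(\theta)$ has law $p(\theta)$ for each $\theta$, given $\omega$ and the past, then by \eqref{eq:margin} an ordinary round contributes
\begin{equation}\label{eq:contrib}
\ip{((I-Q_t)p)(\theta_t)}{\mu_t}
\end{equation}
to $U+\ip\lambda M$, in conditional expectation. The rule $P_{t,1}\pi_t^*$ would thus earn exactly the benchmark reward. The difficulty is that $\pi^*$ has to be learned, and the payoffs \eqref{eq:contrib} have no bound independent of $\lambda$.

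We therefore split this rule by time scale. Let $s_j=2^{-j}$ for $0\le j<L$, let $s_L=0$, and let $J_j=(s_j,s_{j-1}]$. For a \emph{level} $j\in[L]$ and a policy sequence $\pi$, put
\begin{equation}\label{eq:qg}
w_j=\int_{J_j}2(1-s)\,ds,\qquad
q^\pi_{t,j}=\frac1{w_j}\int_{J_j}2(1-s)P_{t,s}^3\pi_t\,ds,\qquad
g^\pi_{t,j}=w_j(I-Q_t)q^\pi_{t,j}.
\end{equation}
We will show that $q^\pi_{t,j}$ is a rule and that $\sum_jg^\pi_{t,j}=\pi_t$. For $j<L$, the payoff of $g^\pi_{t,j}$ can be estimated with bounded variance by playing $q^\pi_{t,j}$. Only the last level needs help from payments, and its weight satisfies $2w_L\le2^{3-L}\le\delta/T$.

Algorithm~\ref{alg} draws one level and runs exponential weights on it for the whole horizon. The distribution $\xi_t$ is an optimal design for $F_t$, uniform when $F_t=\mathbb R^K$. The algorithm need not be IC itself; its purpose is to certify the value of \eqref{eq:lp}.

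\begin{algorithm}[h]
\caption{Response to the multipliers $\lambda$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda\ge0$, a distribution $x_1$ on policy sequences, $\eta\in(0,1]$
\STATE Draw level $j$ with probability $w_j/(1+w_L)$ if $j<L$, and $2w_L/(1+w_L)$ if $j=L$.
\FOR{$t=1,\dots,T$}
\STATE $\rho_t\gets\sum_\pi x_t(\pi)q^\pi_{t,j}$
\IF{$j=L$ and a fresh fair coin shows heads}
\STATE Play a subsidized round with an arm drawn from $\xi_t$.
\ELSE
\STATE Play an ordinary round with $\sigma_t(\theta)$ drawn from $\rho_t(\theta)$ for each $\theta$.
\ENDIF
\STATE Compute the scores $z_t$ of \eqref{eq:z}, and set $x_{t+1}(\pi)\propto x_t(\pi)e^{\eta z_t(\pi)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Private Types]\label{thm:private}
For every prior, every benchmark of entropy $H$ and every $\delta\in(0,1]$, there is an IC mechanism for private types with
\[
C_T\le\delta\qquad\text{and}\qquad R_T\le12L\sqrt{dTH}+\delta .
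\]
With probability at least $1-\delta/T$, it has no subsidized round.
\end{theorem}

\begin{theorem}[Public Types]\label{thm:public}
If types are public, and in particular without types, the conclusion of Theorem~\ref{thm:private} holds with
\[
R_T\le33\sqrt{KTHL}+\delta .
\]
\end{theorem}

Both theorems remain true if each subsidy is announced before the agent acts.

\subsection{Incentivized Exploration in the Abruptly-Changing Environment}
For a prior without types, consider the least dynamic regret of an IC mechanism with $C_T\le\delta$. Let $R_{\rm AC}(S,\delta)$ be its supremum over abruptly changing environments. Below, $c$, $C$ and $T_0$ are positive absolute constants.

\begin{theorem}[Abrupt Changes]\label{thm:ac}
For $T\ge T_0$, $1\le S\le T$ and $\delta\in(0,1]$,
\[
c\min\big\{T,\sqrt{KSTL}\big\}\le R_{\rm AC}(S,\delta)\le C\sqrt{KSTL\log(eKT/S)} .
\]
Moreover, $R_{\rm AC}(S,0)\ge T/16$.
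\end{theorem}

For fixed $K$ and $S$, a budget of $T^{-100}$ gives regret $O(\sqrt T\log T)$, and even a budget of $\exp(-T^{0.99})$ gives sublinear regret.

\subsection{Incentivized Exploration in the Continuously-Changing Environment}
Define $R_{\rm CC}(V,\delta)$ in the same way, and let $\Phi(B)=\min\{T,\ \sqrt{BT}+(BV)^{1/3}T^{2/3}\}$.

\begin{theorem}[Continuous Changes]\label{thm:cc}
For $T\ge T_0$, $0<V\le T$ and $\delta\in(0,1]$,
\[
c\,\Phi(KL)\le R_{\rm CC}(V,\delta)\le C\,\Phi(KL\log K).
\]
\end{theorem}

The lower bounds in Theorems~\ref{thm:ac} and~\ref{thm:cc} use Bernoulli rewards and no drift. The upper bounds also hold with public types, and with private types if $L$ is replaced by $L^2$.

\begin{remark}\label{rem:model}
Some of the history must be hidden. Take the prior of Lemma~\ref{lem:lb} with one block and $\Delta=1/4$. If agents saw the earlier pulls, the first agent to leave arm~1 would need an expected payment of at least $1/8$. Nobody would leave it with probability at least $1-8\delta$, and the regret would be linear for small $\delta$. Regret must also be averaged over the prior: agents who are certain that arm~1 is much the best will almost never try another arm on a small budget, even if they are wrong.
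\end{remark}

\subsection{Computing the Mechanism}
Program \eqref{eq:lp} is very large, but it does not have to be solved explicitly.

\begin{theorem}[Computation from Samples]\label{thm:eff}
Suppose there are no types, and the principal knows $S$ (or $V$) but can access $\mathcal D$ only through independent samples. There is an exactly IC mechanism with $C_T\le3\delta$ that attains the upper bound of Theorem~\ref{thm:ac} (or Theorem~\ref{thm:cc}) using $\mathrm{poly}(K,T,1/\delta)$ samples and elementary operations on real numbers. It keeps its samples secret and does not announce subsidies in advance.
\end{theorem}

\section{Conclusion}\label{sec:conc}
When agents are Bayesian and the history is hidden, an inverse-polynomial total compensation is enough for near-optimal regret under arbitrary non-stationarity and drift. For abrupt and continuous changes we have found the optimal dependence of the regret on the budget. Two questions remain open for private types: whether the factor $L$ in Theorem~\ref{thm:private} can be lowered to $\sqrt L$, and whether an exactly IC mechanism can be computed efficiently.

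\section{Appendix}

\subsection{Material for Theorem~\ref{thm:private}}
Lemma~\ref{lem:dual} passes to the Lagrangian. Lemmas~\ref{lem:res}--\ref{lem:ew} show that each level is a bandit problem with small regret, and Lemma~\ref{lem:value} adds up the levels.

\begin{lemma}\label{lem:dual}
Suppose that for every $\lambda\ge0$ some mixture in $\mathcal P$ has $U+\ip\lambda M\ge u$. Then \eqref{eq:lp} is feasible, and its solution is an IC mechanism with $U\ge u$ and $C_T\le\delta$.
\end{lemma}

\begin{proof}
Both $U$ and $M$ are linear in the mixture, and $\mathcal P$ is a nonempty polytope. Linear programming duality gives
\[
\max_{\mathcal P}\inf_{\lambda\ge0}\big(U+\ip\lambda M\big)=\inf_{\lambda\ge0}\max_{\mathcal P}\big(U+\ip\lambda M\big)\ge u .
\]
The infimum on the left is $U$ if $M\ge0$ and $-\infty$ otherwise. So \eqref{eq:lp} has value at least $u$.

A pure deviation of type $\theta$ consists of a report $\theta'$ and a map $\psi$ from recommendations to arms. The kind of round does not depend on the report. In a subsidized round the recommendation does not depend on it either, and disobeying forfeits an expected payment of $1$ while gaining at most $1$ in reward. In ordinary rounds, the expected loss from deviating is $M_{t,\theta,\theta',\psi}/\Pb(\theta_t=\theta)\ge0$. Hence the mechanism is IC, even if the agent is told the kind of round. Finally, there are at most $T\cdot\delta/T$ subsidized rounds in expectation, and each has expected cost $1$.
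\end{proof}

For the next lemma, fix $t$, $\pi$ and $\theta$, and drop $t$ from $Q_t$ and $P_{t,s}$. Write $q_j$ and $g_j$ for the vectors $q^\pi_{t,j}(\theta)$ and $g^\pi_{t,j}(\theta)$ in $\mathbb R^K$. For $s\in(0,1]$ put
\[
p_k=(P_s^k\pi_t)(\theta)\quad(k=1,2,3),\qquad \varphi_s(a)=\frac{(p_2(a)-p_3(a))^2}{p_3(a)} .
\]
We use the convention $0/0=0$ throughout.

\begin{lemma}\label{lem:res}
The following hold for every $\lambda\ge0$.
\begin{enumerate}
\item[(a)] $P_s$ exists and maps rules to rules. Hence $q^\pi_{t,j}$ is a rule.
\item[(b)] $\sum_{j=1}^Lg^\pi_{t,j}=\pi_t$. Also $\|g_j\|_1\le2$, and $|\ip{g_j}{\mu}|\le1$ for all $\mu\in[0,1]^K$.
\item[(c)] $\varphi_s(a)\le2p_1(a)-2p_2(a)+p_3(a)$.
\item[(d)] For $j<L$, the vector $g_j$ vanishes wherever $q_j$ does, and
\[
\frac{g_j(a)^2}{q_j(a)}\le2w_j^2q_j(a)+8\int_{J_j}\varphi_s(a)\frac{ds}s,\qquad\qquad\sum_a\frac{g_j(a)^2}{q_j(a)}\le8 .
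\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\alpha>0$ larger than the sum of all multipliers, and let $A=I+Q/\alpha$. By \eqref{eq:Q}, $(Ap)(\theta)$ is a convex combination of $p(\theta)$ and the vectors $\psi_\#p(\theta')$. So $A$ maps rules to rules and does not increase the norm $\max_\theta\|p(\theta)\|_1$. For $u\ge0$, the same holds for $e^{uQ}=e^{-\alpha u}\sum_n(\alpha u)^nA^n/n!$. Therefore $I-sQ$ is invertible and
\begin{equation}\label{eq:gamma}
P_s^k=\int_0^\infty\frac{u^{k-1}e^{-u}}{(k-1)!}\,e^{suQ}\,du .
\end{equation}
This is an average of operators that map rules to rules.

(b) Let $W_s=(1-s)^2P_s^2$. Since $\frac{d}{ds}P_s=QP_s^2$,
\[
\frac{d}{ds}W_s=-2(1-s)\big[(I-sQ)-(1-s)Q\big]P_s^3=-2(1-s)(I-Q)P_s^3 .
\]
Integrating over $J_j$ gives
\begin{equation}\label{eq:tele}
g^\pi_{t,j}=(W_{s_j}-W_{s_{j-1}})\pi_t .
\end{equation}
The sum over $j$ is $(W_0-W_1)\pi_t=\pi_t$. By \eqref{eq:tele}, $g_j$ is a difference of two nonnegative vectors of mass at most $1$, which gives the two bounds.

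(c) The function $u\mapsto(e^{suQ}\pi_t)(\theta)(a)$ is nonnegative. Cauchy--Schwarz in \eqref{eq:gamma} therefore gives $p_2(a)^2\le2p_1(a)p_3(a)$. In particular $p_2(a)=0$ whenever $p_3(a)=0$, and then the claim is clear. Otherwise, expand the square in $\varphi_s(a)$ and use this inequality.

(d) Write $\nu(ds)=2(1-s)\,ds$. From $-sQP_s=I-P_s$ we get $-QP_s^3=(P_s^2-P_s^3)/s$, so
\[
g_j(a)=w_jq_j(a)+\int_{J_j}\frac{p_2(a)-p_3(a)}{s}\,\nu(ds).
\]
By Cauchy--Schwarz, the square of the integral is at most
\[
\int_{J_j}p_3(a)\,\nu(ds)\int_{J_j}\frac{\varphi_s(a)}{s^2}\,\nu(ds)
=w_jq_j(a)\int_{J_j}\frac{\varphi_s(a)}{s^2}\,\nu(ds)
\le4q_j(a)\int_{J_j}\varphi_s(a)\frac{ds}{s}.
\]
The last step uses $\nu(ds)\le2\,ds$, and $w_j\le2^{1-j}\le2s$ on $J_j$. This proves the first two claims. By (c), $\sum_a\varphi_s(a)\le1$, so the sum over $a$ is at most $2+8\log2<8$.
\end{proof}

We now define the scores of Algorithm~\ref{alg} at level $j$. From here on, $\pi$ ranges over the support of $x_1$, on which every $x_t$ is positive. Abbreviate $g^\pi=g^\pi_{t,j}(\theta_t)$, $q^\pi=q^\pi_{t,j}(\theta_t)$ and $\rho=\rho_t(\theta_t)$. The \emph{gain} of $\pi$ is
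\[
G_{t,j}(\pi)=\ip{g^\pi}{\mu_t}\in[-1,1].
\]

If $j<L$, choose vectors $e_i\in F_t$ whose restrictions to the support of $\rho$ form an orthonormal basis, in $L^2(\rho)$, of the restriction of $F_t$. There are at most $d$ of them. Set
\[
\hat G_t(\pi)=Y_t\sum_i\ip{g^\pi}{e_i}\,e_i(a_t),\qquad v_t(\pi)=\sum_i\ip{g^\pi}{e_i}^2 .
\]
Here $\ip\cdot\cdot$ is still the standard inner product.

If $j=L$, we use the Kiefer--Wolfowitz theorem \cite{kw}: there are a distribution $\xi_t$ on $[K]$ and a basis $(e_i)$ of $F_t$, orthonormal in $L^2(\xi_t)$, such that $\sum_ie_i(a)^2\le d$ for every arm $a$. Set
\[
\hat G_t(\pi)=4\cdot\one\{t\text{ is subsidized}\}\,Y_t\sum_i\ip{g^\pi}{e_i}\,e_i(a_t),\qquad v_t(\pi)=16d .
\]

In both cases the score is
\begin{equation}\label{eq:z}
z_t(\pi)=\begin{cases}\min\{\hat G_t(\pi),\,1/(2\eta)\}+\eta v_t(\pi)/2&\text{if }\eta v_t(\pi)\le1,\\ 1&\text{otherwise.}\end{cases}
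\end{equation}
Let $\E_t$ denote expectation given $\omega$, the level and the rounds before $t$. Let $\Gamma_{t,j}(\theta)$ be the supremum of $\sum_\pi x_t(\pi)v_t(\pi)$ over positive distributions $x_t$, at level $j$ and with $\theta_t=\theta$. Put
\[
\Gamma=\max_{t,\theta}\sum_{j=1}^L\Gamma_{t,j}(\theta).
\]

\begin{lemma}\label{lem:est}
We have $\E_t\hat G_t(\pi)=G_{t,j}(\pi)$ and $\E_t\hat G_t(\pi)^2\le v_t(\pi)$. Moreover $\Gamma\le12dL$.
\end{lemma}

\begin{proof}
Let $j<L$. On the support of $\rho$ we have $\mu_t=\sum_ic_ie_i$, where $c_i=\sum_a\rho(a)\mu_t(a)e_i(a)=\E_t[Y_te_i(a_t)]$. By Lemma~\ref{lem:res}(d), $g^\pi$ vanishes outside that support. Hence $\E_t\hat G_t(\pi)=\sum_ic_i\ip{g^\pi}{e_i}=\ip{g^\pi}{\mu_t}$. The second moment bound follows from $Y_t^2\le1$ and orthonormality. Cauchy--Schwarz and Lemma~\ref{lem:res}(d) give
\[
\ip{g^\pi}{e_i}^2\le8\sum_aq^\pi(a)e_i(a)^2 .
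\]
The average of the right side over $\pi\sim x_t$ is $8\sum_a\rho(a)e_i(a)^2=8$. Thus $\Gamma_{t,j}(\theta)\le8d$.

Let $j=L$. The event that the round is subsidized, $a_t=a$ and $Y_t=1$ has conditional probability $\xi_t(a)\mu_t(a)/4$. The estimate is therefore unbiased as before, and its second moment is at most $4\sum_i\ip{g^\pi}{e_i}^2\le4d\|g^\pi\|_1^2\le16d$. Altogether $\Gamma\le8d(L-1)+16d\le12dL$.
\end{proof}

\begin{lemma}\label{lem:ew}
Conditionally on $\omega$ and the level $j$, every $\pi'$ in the support of $x_1$ satisfies
\[
\E\sum_t\sum_\pi x_t(\pi)G_{t,j}(\pi)\ \ge\ \sum_tG_{t,j}(\pi')-\frac1\eta\log\frac1{x_1(\pi')}-3\eta\sum_t\Gamma_{t,j}(\theta_t).
\]
\end{lemma}

\begin{proof}
Dropping indices, we claim that
\begin{equation}\label{eq:three}
\eta z\le1,\qquad\E_tz\ge G,\qquad\E_t[z+\eta z^2]\le G+3\eta v .
\end{equation}
If $\eta v>1$, then $z=1$, and all three follow from $|G|\le1$ and $\eta\le1$. Suppose $\eta v\le1$. Then $\eta z\le1/2+\eta/2\le1$. Since $(y-1/(2\eta))_+\le\eta y^2/2$ for all real $y$, truncating $\hat G$ lowers its mean by at most $\eta v/2$. So $G\le\E_tz\le G+\eta v/2$. Also $\E_tz^2\le2v+\eta^2v^2/2\le5v/2$. This proves \eqref{eq:three}.

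The update rule and the inequality $e^y\le1+y+y^2$ for $y\le1$ give
\[
\log x_1(\pi')+\eta\sum_tz_t(\pi')\le\sum_t\log\sum_\pi x_t(\pi)e^{\eta z_t(\pi)}\le\eta\sum_t\sum_\pi x_t(\pi)\big(z_t(\pi)+\eta z_t(\pi)^2\big).
\]
Take expectations and apply \eqref{eq:three} to both sides.
\end{proof}

\begin{lemma}\label{lem:value}
Suppose $\E\log(1/x_1(\pi^*))\le\bar H<\infty$. For every $\lambda\ge0$, Algorithm~\ref{alg} is a mixture in $\mathcal P$ with
\[
U+\ip\lambda M\ge U^*-\frac{L\bar H}{\eta}-3\eta T\Gamma-\delta .
\]
\end{lemma}

\begin{proof}
Fixing the random seed used in lines 1, 4, 5 and 7 turns the algorithm into a plan. Only level $L$ subsidizes, and it has probability at most $2w_L\le\delta/T$. So the mixture lies in $\mathcal P$.

Let $A_j$ be the expectation of $\sum_t\sum_\pi x_t(\pi)G_{t,j}(\pi)$ given level $j$. By \eqref{eq:contrib} and \eqref{eq:qg}, the value of $U+\ip\lambda M$ at level $j<L$ is $A_j/w_j$. At level $L$, each round is ordinary with probability $1/2$. A subsidized round adds a nonnegative amount to $U$ and nothing to $M$, so the value there is at least $A_L/(2w_L)$. Averaging over the level gives
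\[
U+\ip\lambda M\ge\frac1{1+w_L}\sum_{j=1}^LA_j .
\]
Apply Lemma~\ref{lem:ew} with $\pi'=\pi^*(\omega)$, sum over $j$, and average over $\omega$, which is independent of the level. By Lemma~\ref{lem:res}(b), $\sum_jG_{t,j}(\pi^*)=\mu_t(\pi_t^*(\theta_t))$. Hence
\[
\sum_jA_j\ge y:=U^*-L\bar H/\eta-3\eta T\Gamma .
\]
Since $y\le T$, we have $y/(1+w_L)\ge y-w_LT\ge y-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Let $x_1$ be the law of $\pi^*$, so that $\bar H=H$. Let $\bar\Gamma\ge1$ be any bound on $\Gamma$ that holds for all $\lambda$, and put $\eta=\sqrt{LH/(3T\bar\Gamma)}$. If $0<\eta\le1$, Lemmas~\ref{lem:dual} and~\ref{lem:value} give an IC mechanism in $\mathcal P$ with $C_T\le\delta$ and
\begin{equation}\label{eq:final}
R_T\le2\sqrt{3LHT\bar\Gamma}+\delta .
\end{equation}
Otherwise, pay nothing and answer each report $\theta$ with an arm maximizing $\E[\mu_t(a)\mid\theta_t=\theta]$. This mechanism is IC. If $\eta=0$, the benchmark is deterministic, so $R_T\le0$. If $\eta>1$, the right side of \eqref{eq:final} exceeds $T$. Thus \eqref{eq:final} holds in all cases. By Lemma~\ref{lem:est}, we may take $\bar\Gamma=12dL$.
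\end{proof}

\subsection{Material for Theorem~\ref{thm:public}}
With public types, $Q_t$ acts separately on each row vector $p(\theta)$, by right multiplication with the generator of a continuous-time Markov chain on $[K]$. The next lemma bounds the movement of such a chain at time scale $s$ by a trace. These traces telescope across scales.

\begin{lemma}\label{lem:trace}
Let $Q$ be a Markov generator on $[K]$, let $s>0$, and put $P=(I-sQ)^{-1}$ and $D=P-P^2$. Then
\[
\sum_a\max_b|D(b,a)|\le3\tr D .
\]
\end{lemma}

\begin{proof}
Stop the chain at an independent exponential time of mean $s$. Then $P(b,c)$ is the probability that the chain started at $b$ stops at $c$. Let $h(b,a)$ be the probability that it visits $a$ before stopping, with $h(a,a)=1$. Let $N_a(b,c)$ be the probability that it stops at $c$ without having visited $a$. The strong Markov property and memorylessness give
\[
P(b,a)=h(b,a)P(a,a),\qquad P(b,c)=N_a(b,c)+h(b,a)P(a,c),\qquad N_a(b,c)\le N_a(c,c).
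\]
From the first identity,
\begin{equation}\label{eq:diag}
D(a,a)=P(a,a)\sum_cP(a,c)\big(1-h(c,a)\big)\ge0 .
\end{equation}
From the first two,
\[
D(b,a)=P(b,a)-\sum_cP(b,c)P(c,a)=h(b,a)D(a,a)-\sum_cN_a(b,c)P(c,a).
\]
Hence $\max_b|D(b,a)|\le D(a,a)+\sum_cN_a(c,c)P(c,a)$. Now write
\[
N_a(c,c)=\big[P(c,c)-P(a,c)\big]+P(a,c)\big(1-h(c,a)\big).
\]
Multiply by $P(c,a)$ and sum over $a$ and $c$. The first term gives $\sum_c(P(c,c)-P^2(c,c))=\tr D$. The second gives at most $\tr D$, by $P(c,a)\le P(a,a)$ and \eqref{eq:diag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Fix $t$ and $\theta$. Let $P_s$ and $D_s$ be the matrices of Lemma~\ref{lem:trace} for the corresponding generator, and put $m_s(a)=\max_b|D_s(b,a)|$. If $\pi_t(\theta)=b$, then
\[
p_1(a)-p_2(a)=D_s(b,a),\qquad p_2(a)-p_3(a)=(P_sD_s)(b,a).
\]
Both have absolute value at most $m_s(a)$, because $P_s$ is stochastic. If $p_3(a)\ge m_s(a)$, the definition of $\varphi_s$ gives $\varphi_s(a)\le m_s(a)$. Otherwise Lemma~\ref{lem:res}(c) gives $\varphi_s(a)\le3m_s(a)$. So $\varphi_s(a)\le3m_s(a)$ for every $\pi$.

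Let $j<L$. Bessel's inequality for $g^\pi/\rho$ in $L^2(\rho)$ gives $v_t(\pi)\le\sum_ag^\pi(a)^2/\rho(a)$. Since $\rho=\sum_\pi x_t(\pi)q^\pi$, Lemmas~\ref{lem:res}(d) and~\ref{lem:trace} yield
\[
\sum_\pi x_t(\pi)v_t(\pi)\le\sum_a\max_\pi\frac{g^\pi(a)^2}{q^\pi(a)}\le2w_j^2K+72\int_{J_j}\tr D_s\,\frac{ds}s .
\]
The right side does not depend on $x_t$. We have $\frac d{ds}P_s=-D_s/s$, so
\[
\int_0^1\tr D_s\,\frac{ds}s=\tr P_0-\tr P_1\le K .
\]
The integrand is nonnegative, $\sum_jw_j^2\le1$, and $\Gamma_{t,L}(\theta)\le16K$. Therefore $\Gamma\le2K+72K+16K=90K$. Use \eqref{eq:final} with $\bar\Gamma=90K$, and note that $2\sqrt{270}<33$.
\end{proof}

\subsection{Material for Theorems~\ref{thm:ac} and~\ref{thm:cc}}
The lower bounds rest on the following lemma. Its proof shows that the amount of exploration can grow at an exponential rate of at most $O(\Delta^2/K)$ per round.

\begin{lemma}\label{lem:lb}
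Let $m\in[T]$, $n=\lfloor T/m\rfloor$, $k=K-1$ and $0<\Delta\le1/4$. There is a prior without types, with at most $m-1$ breakpoints and variation at most $2\Delta(m-1)$, under which every IC mechanism has dynamic regret at least
\[
\frac{\Delta mn}4-2C_T\exp(32\Delta^2n/k).
\]
\end{lemma}

\begin{proof}
Rewards are Bernoulli and there is no drift. Use $m$ independent blocks of $n$ rounds, and keep the means of the last block in any leftover rounds. Arm~1 always has mean $1/2$. In each block, with probability $1/4$, one uniformly random other arm is \emph{good} and has mean $1/2+\Delta$. All remaining arms are \emph{bad} and have mean $1/2-\Delta$.

Fix a block and number its rounds $1,\dots,n$. Let $\Pb_0$ be the law given that the block has no good arm, and $\Pb_a$ the law given that $a$ is good. Put
\[
u_t=\Pb_0(a_t\ne1),\qquad N_t=\sum_{i\le t}u_i,\qquad\gamma_t=\Pb(a_t\text{ is good}),\qquad c_t=\E\chi_t .
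\]
The agent can secure $1/2$ by pulling arm~1. Incentive compatibility therefore gives $\Delta(\gamma_t-\Pb(a_t\text{ is bad}))+c_t\ge0$, and so
\begin{equation}\label{eq:ic}
\tfrac34u_t\le\gamma_t+c_t/\Delta .
\end{equation}

Let $\Lambda_a$ be the likelihood ratio of $\Pb_a$ to $\Pb_0$ on the history before round $t$. Only pulls of $a$ within the block contribute to it. Thus $\E_0\Lambda_a=1$ and $\sum_{a\ne1}\E_0[-\log\Lambda_a]=\kappa N_{t-1}$, where
\[
\kappa=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{32}3\Delta^2 .
\]
For $y>0$ we have $y\le2+2(y-1-\log y)$, and the bracket is nonnegative. Hence
\begin{equation}\label{eq:good}
\gamma_t=\frac1{4k}\sum_{a\ne1}\E_0\big[\Lambda_a\one\{a_t=a\}\big]\le\frac{2u_t+2\kappa N_{t-1}}{4k}\le\frac{u_t}2+\frac{\kappa N_{t-1}}{2k}.
\end{equation}
Together, \eqref{eq:ic} and \eqref{eq:good} give $u_t\le2\kappa N_{t-1}/k+4c_t/\Delta$. With $\bar c=\sum_{t\le n}c_t$, induction gives $N_n\le(4\bar c/\Delta)e^{2\kappa n/k}$. Summing \eqref{eq:good},
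\[
\sum_{t\le n}\gamma_t\le\frac{N_n}2\Big(1+\frac{\kappa n}k\Big)\le\frac{2\bar c}\Delta e^{3\kappa n/k}.
\]
The regret in round $t$ is at least $\Delta(1/4-\gamma_t)$, and the regret in leftover rounds is nonnegative. Summing over rounds and blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ac} and~\ref{thm:cc}]
\emph{Upper bounds.} For abrupt changes, let $\pi^*$ be a sequence of optimal arms with at most $S$ segments. Apply Theorem~\ref{thm:public} and \eqref{eq:count} with $|\Pi|=K$.

For continuous changes, put $B=KL\log K$ and $m=\lceil(V^2T/B)^{1/3}\rceil\le T$. As in \cite{besbes}, split the horizon into $m$ batches of length at most $2T/m$. In each batch, let $\pi^*$ play an arm that is optimal in its first round. In each round this arm loses at most twice the variation within the batch, so it loses at most $4VT/m$ in total. Also $H\le m\log K$. By Theorem~\ref{thm:public}, the dynamic regret is at most
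\[
4VT/m+33\sqrt{mBT}+1=O\big(\sqrt{BT}+(BV)^{1/3}T^{2/3}\big).
\]
It is also at most $T$. For private types, use Theorem~\ref{thm:private} in both arguments.

\emph{Lower bounds.} Let $\ell=\log(T/\delta)$, which is within constant factors of $L$. Apply Lemma~\ref{lem:lb} with
\[
\Delta=\min\Big\{\frac14,\ \sqrt{\frac{k\ell}{128n}}\Big\}.
\]
The subtracted term is at most $2\delta(T/\delta)^{1/4}\le2T^{1/4}$. Since $T/2\le mn\le T$ and $k\ge K/2$, the first term is at least an absolute constant times $\min\{T,\sqrt{KmT\ell}\}$. This minimum is at least $\sqrt T$. For $T\ge T_0$ the regret is therefore at least
\begin{equation}\label{eq:lbm}
c\min\{T,\sqrt{KmT\ell}\}.
\end{equation}
For Theorem~\ref{thm:ac}, take $m=S$. For Theorem~\ref{thm:cc}, take $m=\max\{1,\lfloor(V^2T/(K\ell))^{1/3}\rfloor\}\le T$. The variation is zero if $m=1$, and otherwise at most $2\Delta m\le m^{3/2}\sqrt{K\ell/T}\le V$. With this $m$, \eqref{eq:lbm} is at least a constant times $\Phi(KL)$. Finally, if $\delta=0$, Lemma~\ref{lem:lb} with $m=1$ and $\Delta=1/4$ gives regret at least $T/16$.
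\end{proof}

\subsection{Proof for Theorem~\ref{thm:eff}}
We first make Algorithm~\ref{alg} efficient, then learn the multipliers in simulation, and finally remove the small remaining violations.

\emph{Running Algorithm~\ref{alg}.} Take $F_t=\mathbb R^K$ and the benchmarks of the previous proof. For abrupt changes, let $x_1$ draw a uniform first arm and redraw it uniformly with probability $S/T$ in each later round. A sequence with at most $S$ segments has probability at least $K^{-S}(S/T)^{S-1}(1-S/T)^{T-S}$, so we may take $\bar H=S\log(eKT/S)$. For continuous changes, let $x_1$ draw a uniform arm for each batch, so that $\bar H=m\log K$.

In both cases $x_1$ is a Markov chain, and round $t$ involves $\pi$ only through $\pi_t$. It therefore suffices to store the law of $\pi_t$ under $x_t$. To update it, multiply by $e^{\eta z_t}$, normalize, and apply the next transition of $x_1$, as in Fixed Share \cite{hw}. By \eqref{eq:tele} and $q^\pi_{t,j}=P_{t,1}g^\pi_{t,j}/w_j$, the rules are obtained by inverting and multiplying $K\times K$ matrices.

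We keep only the margins $M_{t,a,b}$ in which $\psi$ sends $a$ to $b\ne a$ and fixes the other arms. Put
\[
\eta=\min\Big\{1,\sqrt{L\bar H/(270KT)}\Big\},\qquad r=L\bar H/\eta+270\eta KT+\delta .
\]
By Lemma~\ref{lem:value} and $\Gamma\le90K$, the algorithm achieves $U+\ip\lambda M\ge U^*-r$ for every $\lambda\ge0$.

\emph{Learning the multipliers.} Let $Z=KT(T+r+1)/\delta$, $N=\lceil KTZ^2\rceil$ and $\lambda^1=0$. For $i=1,\dots,N$, draw a fresh environment from $\mathcal D$ and simulate Algorithm~\ref{alg} on it with multipliers $\lambda^i$. From this simulation set
\[
\hat M^i_{t,a,b}=\one\{t\text{ is ordinary},\ a_t=a\}\big(\mu_t(a)-\mu_t(b)\big),\qquad\lambda^{i+1}=\Big(\lambda^i-\frac{\hat M^i}{KT}\Big)_+ .
\]
Since $\|\hat M^i\|_2^2\le KT$, every $\lambda\ge0$ satisfies
\[
\ip{\lambda^i-\lambda}{\hat M^i}\le\frac{KT}2\big(\|\lambda^i-\lambda\|_2^2-\|\lambda^{i+1}-\lambda\|_2^2\big)+\frac12 .
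\]
If $\|\lambda\|_2\le Z$, the average of the left side over $i$ is therefore at most $1$.

Consider the mechanism that performs this training in secret, picks $i\in[N]$ uniformly, and runs Algorithm~\ref{alg} with $\lambda^i$ on the real agents. Let $\bar U$ and $\bar M$ be its reward and margins, averaged over the training as well. Given $\lambda^i$, the vector $\hat M^i$ is an unbiased estimate of the margins of Algorithm~\ref{alg}. Taking expectations gives
\[
\bar U+\ip\lambda{\bar M}\ge U^*-r-1\qquad\text{for all }\lambda\ge0\text{ with }\|\lambda\|_2\le Z .
\]
The choice $\lambda=0$ gives $\bar U\ge U^*-r-1$. Taking $\lambda$ to be $Z$ times a coordinate vector gives
\[
\bar M_{t,a,b}\ge-\frac{T+r+1}{Z}=-\frac{\delta}{KT}.
\]

\emph{Exact incentive compatibility.} Use this mechanism with probability $1-\delta/T$. With the remaining probability, recommend a uniform arm in every round and pay $2$ to each agent who follows. An agent sees only her recommendation. Consider her expected loss from pulling $b$ whenever $a$ is recommended. The new branch contributes at least $\frac\delta T\cdot\frac1K\cdot(2-1)$. The ordinary rounds of the trained mechanism contribute at least $-\delta/(KT)$, and its subsidized rounds contribute a nonnegative amount. The total is nonnegative for all $t$, $a$ and $b$, so the mechanism is exactly IC.

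Its compensation is at most $\delta+2\delta$, and $R_T\le\min\{T,r+1+\delta\}\le33\sqrt{KT\bar HL}+3$. The bounds on dynamic regret follow as in the previous proof. Both $N$ and the cost of one simulation are polynomial in $K$, $T$ and $1/\delta$. \qed

\end{document}
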